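# QUADRATICS NONNEGATIVE ON A GRID: HOW MUCH CAN THE CHOICE OF POINTS SAVE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb K\subset\mathbb R^n$ be a grid with $m_k\ge2$ points on its $k$th axis, and let $r=\sum_k(m_k-1)$. Every polynomial nonnegative on $\mathbb K$ agrees there with a sum of squares of polynomials of degree at most $r$. We prove that on every grid, some nonnegative quadratic requires degree at least $cr$, where $c>0$ is an absolute constant. We also construct, for all $n$ and all $m\ge4$, a grid with $m$ points on each axis on which degree $nm/4+12m+6(n+1)^3$ suffices for every nonnegative quadratic. When $n\to\infty$ and $m/n^2\to\infty$ this is $(1/4+o(1))r$, against $(1/2+o(1))r$ on the Boolean cube.

## 1. Introduction

Consider a grid

$$\mathbb K:=A_1\times\dots\times A_n,\qquad A_k\subset\mathbb R,\quad |A_k|=m_k\ge2, \tag{1.1}$$

and put $r:=\sum_k(m_k-1)$. Lasserre [8] proved that polynomials nonnegative on $\mathbb K$ are sums of squares modulo the equations of $\mathbb K$, with a degree bound that does not involve the position of the points. Squares of polynomials of degree $r$ suffice; see Laurent [10], and Hua and Qu [6] for more general finite varieties.

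We ask how far this bound can be lowered when the polynomial is quadratic and the points are placed as favorably as possible. Let $\operatorname{ord}(\mathbb K)$ be the least $D$ such that every quadratic nonnegative on $\mathbb K$ agrees there with a sum of squares of polynomials of degree at most $D$. We first show that there is an absolute constant $c>0$ such that

$$\operatorname{ord}(\mathbb K)\ge cr\qquad\text{for every grid }\mathbb K. \tag{1.2}$$

So no choice of shape or of points improves Lasserre's bound by more than a constant factor.

The Boolean cube, where $r=n$, is well understood. Grigoriev [5] and Laurent [9] proved a lower bound of about $n/2$. Fawzi, Saunderson and Parrilo [4] matched it for quadratic forms, and Sakaue, Takeda, Kim and Ito [12] extended their upper bound to all degrees (see [7] for sharpness). Blekherman, Gouveia and Pfeiffer [1] treat certificates with denominators on finite sets. Slot and Laurent [13] give error bounds on the binary and $q$-ary cubes.

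The Boolean lower bound passes to equally spaced grids if one writes each coordinate as a sum of bits, and it then gives about $r/2$. An arbitrary grid has no such description. Restricting to a subcube or to a line only gives a bound of order $\max(n,m_1,\dots,m_n)$, and we know of no better earlier bound valid for all grids.

These results suggest that $1/2$ is the best possible constant in (1.2). Our second result shows that it is not. For all $n$ and all $m\ge4$ there is a grid with $m_1=\dots=m_n=m$ and

$$\operatorname{ord}(\mathbb K)\le \frac{nm}{4}+12m+6(n+1)^3. \tag{1.3}$$

The certificates are exact, and the coefficients of the quadratic are arbitrary real numbers. The grid consists mostly of tight pairs of tighter pairs. We do not determine the best constant in (1.2), and our proof gives a very small one.

Section 2 fixes notation. The bound (1.2) is proved in Section 3 and the bound (1.3) in Section 4. Two algebraic lemmas are proved in the Appendix.

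## 2. Notation and definitions

A *quadratic* is a polynomial of degree at most two. The degree of a function on a finite set $\Omega\subset\mathbb R^n$ is the least degree of a polynomial representing it. We write $\Sigma_D(\Omega)$, or simply $\Sigma_D$, for the cone of sums of squares of functions of degree at most $D$.

**2.1. Semidefinite relaxations.** The relaxation of order $D\ge1$ for minimizing a quadratic $p$ on $\mathbb K$ minimizes $\Lambda(p)$. Here $\Lambda$ ranges over the linear functionals on functions of degree at most $2D$ that are nonnegative on $\Sigma_D$ and satisfy $\Lambda(1)=1$. For even $m_k\le 2D$ this is the program $\mathbb Q_D$ of [8].

The uniform measure on $\mathbb K$ is strictly feasible. By duality, the relaxation therefore attains $p^*:=\min_{\mathbb K}p$ if and only if $p-p^*\in\Sigma_D$. Thus $\operatorname{ord}(\mathbb K)$ is the first order that is exact for all quadratics.

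**2.2. Mixed grids.** For disjoint $I,J\subset\{1,\dots,n\}$, a *mixed grid* over $(A_k)$ is a set

$$\Omega=\{0,1\}^J\times\prod_{k\in I}A_k$$

with coordinates $z_j$ and $x_k$, together with positive integer weights $w_j$, $j\in J$. On a mixed grid, degrees and the cones $\Sigma_D$ are computed with $\deg z_j=w_j$ and $\deg x_k=1$. The word *quadratic* keeps its unweighted meaning. We put $w(J):=\sum_jw_j$.

## 3. A lower bound on every grid

We select two consecutive points on each axis, chosen so that separating them costs degree proportional to $m_k$. We then place a knapsack polynomial on the resulting subcube. In this section $C$ denotes absolute constants.

**3.1. Choosing two points.** The following formula plays the part that M. Riesz's interpolation formula plays in the proof of Bernstein's inequality.

**Proposition 3.1.** *There is an absolute constant $C_0$ such that for every $\epsilon\in(0,1)$ there is $\delta>0$ with the following property. Every set $A\subset\mathbb R$ of $m\ge2$ points can be moved by an affine bijection so that $0$ and $1$ are consecutive points of $A$, and so that some signed measure $\mu$ on $A$ satisfies*

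$$\int d|\mu|\le\epsilon,\qquad\int|y|\,d|\mu|\le C_0,\qquad f(1)-f(0)=\int f\,d\mu\quad\text{whenever }\deg f<\delta m.$$

*Proof.* Let $\tau>33$ be an integer, large in terms of $\epsilon$, and put $\delta:=4^{-\tau}$. If $m\le4^\tau$, only constant $f$ are concerned and $\mu=0$ works. Otherwise let $S$ consist of every $4^\tau$th point of $A$, starting with the first. Then $|S|=\lceil\delta m\rceil\ge2$.

Put $g(x):=\prod_{s\in S}(x-s)$, and let $d(s)$ be the distance from $s$ to $S\setminus\{s\}$. Choose a point of $S$ minimizing $d(s)|g'(s)|$. Move it to $0$, and move a nearest other point of $S$ to $1$. For $s\in S\setminus\{0\}$ we now have $|s|\ge1$, and $\theta_s:=g'(0)/g'(s)$ satisfies $|\theta_s|\le d(s)$.

If $s_1<s_2<\cdots$ are the positive points of $S$, then $d(s_1)/s_1^2\le1$ and $d(s_i)/s_i^2\le1/s_{i-1}-1/s_i$ for $i\geq2$. The negative points behave in the same way, so

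$$\sum_{s\ne0}d(s)/s^2\le4. \tag{3.1}$$

Partial fractions give

$$\prod_{s\ne0}(1-x/s)^{-1}=\frac{g'(0)x}{g(x)}=1+\sum_{s\ne0}\frac{\theta_sx}{x-s}.$$

Comparing coefficients of $x^2$, we obtain

$$\Big(\sum_{s\ne0}\frac1s\Big)^2+\sum_{s\ne0}\frac1{s^2}=-2\sum_{s\ne0}\frac{\theta_s}{s^2}\le8. \tag{3.2}$$

Hence at most $31$ nonzero points of $S$ lie in $(-2,2)$. Let $S_1:=\{s\in S:|s|\ge2\}$ and $h(x):=\prod_{s\in S_1}(1-x/s)$. By (3.2), both $|\sum_{S_1}1/s|$ and $\sum_{S_1}1/s^2$ are at most $C$. Therefore $|\log h|\le C$ on $[0,1]$. Differentiating the identity $g(x)/g'(0)=xh(x)\prod_{0<|s'|<2}(1-x/s')$ at $s\in S_1$ gives

$$1/|h'(s)|\le d(s)(2|s|)^{32}.$$

The set $X_0:=A\cap[0,1]$ has $4^\tau+1$ points. Cut the convex hull of $X_i$ into four equal intervals, and let $X_{i+1}$ be the part of $X_i$ in an interval containing the most points. Then $X_\tau$ contains two consecutive points $a,a'$ of $A$. For $0\le i\le32$, let $u_i$ be a point of $X_i$ farthest from $a$. Since $|u_i-a|\ge\frac12\operatorname{diam}X_i$,

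$$|u_{i+1}-a|\le\tfrac12|u_i-a|,\qquad|a'-a|\le2\cdot4^{32-\tau}|u_{32}-a|.$$

Let $T:=S_1\cup\{u_0,\dots,u_{32}\}$, so that $|T|>\delta m$. Let $\ell_t$, $t\in T$, be the Lagrange polynomials for these nodes. For $s\in S_1$ and $0\le i\le 32$,

$$|\ell_s(a)|=\frac{h(a)}{|h'(s)(a-s)|}\prod_j\frac{|a-u_j|}{|s-u_j|}\le\frac{Cd(s)}{s^2},\qquad|\ell_{u_i}(a)|=\frac{h(a)}{h(u_i)}\prod_{j\ne i}\frac{|a-u_j|}{|u_i-u_j|}\le C.$$

By (3.1), $\sum_t|\ell_t(a)|\le C_0$ for an absolute constant $C_0$.

Finally, move $a'$ to $0$ and $a$ to $1$. Every $t\in T$ then satisfies $|t-1|\ge4^{\tau-32}/2$, so $|t|\ge2C_0/\epsilon$ if $\tau$ is large. Writing $\mathbf e_t$ for the point mass at $t$, put

$$\mu:=\sum_{t\in T}\ell_t(1)\,\frac{\mathbf e_t-\mathbf e_0}{t}. \tag{3.3}$$

This measure satisfies both bounds. Interpolating $(f(y)-f(0))/y$ on $T$ gives the required identity whenever $\deg f\le|T|$. □

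**3.2. A weighted knapsack bound.** Put $s(y):=\sum_ky_k-\lfloor n/2\rfloor$. We need a version of the lower bound of [5, 9] for $s(s-1)$ that allows unequal weights and errors growing with $|s|$. For equal weights and bounded errors, see Lee, Prakash, de Wolf and Yuen [11]. Our proof uses Chebyshev polynomials of a random walk, as in Carne [3], followed by a Caccioppoli inequality.

**Proposition 3.2.** *There is an absolute constant $\gamma>0$ with the following property. Let $\lambda_1,\dots,\lambda_n\in(0,\gamma]$ have sum $1$. Let $u$ be a multilinear polynomial with values in a Euclidean space, all of whose monomials $\prod_{k\in U}y_k$ satisfy $\lambda(U):=\sum_{k\in U}\lambda_k\le\gamma$. Then the inequality*

$$\Big|\,\|u\|-\sqrt{s(s-1)}\,\Big|\le\frac{1+|s|}{10} \tag{3.4}$$

*fails somewhere on $\{0,1\}^n$.*

*Proof.* Suppose that (3.4) holds everywhere. Give each vertex mass $\binom n{\lfloor n/2\rfloor}^{-1}$. Let $[v]$ be the resulting $L^2$ norm, and let $[v]_R$ be the norm over $\{|s|\le R\}$. Every level set of $s$ has mass at most $1$, so $[u]_R\le CR^{3/2}$ for $R\ge1$. Below, $R\ge2$, and $o(1)$ denotes a quantity that tends to $0$ with $\gamma$ for fixed $R$, uniformly in the other data. Note that $n\ge1/\gamma$.

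Let $v^k$ be the function $v$ with its $k$th argument flipped. Put $\nabla_kv:=v^k-v$ and $\Delta:=\sum_k\lambda_k\nabla_k$. The operator $P:=1+\Delta$ has eigenvalue $1-2\lambda(U)$ on the character indexed by $U$. So $u$ involves only eigenvalues $\cos\theta$ with $|\theta|\le\beta:=\arccos(1-2\gamma)$.

Fix a smooth even function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Expand

$$(\cos\theta-1)\phi(\theta/\beta)=\sum_{j\ge0}a_j\cos j\theta\qquad(|\theta|\le\pi).$$

This function has $L^1$ norm at most $C\beta^3$, and its third derivative has $L^1$ norm at most $C$. Thus $|a_j|\le C\min(\beta^3,j^{-3})$.

With $T_j$ the Chebyshev polynomials, we have $\Delta u=\sum_ja_jT_j(P)u$. The operator $T_j(P)$ has norm at most $1$ and only connects vertices at Hamming distance at most $j$. Hence

$$[\Delta u]_R\le\sum_j|a_j|\,[u]_{R+j}\le CR^{3/2}\beta^{1/2}=o(1). \tag{3.5}$$

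Let $\omega:=\phi(s/R)$, so that $|\nabla_k\omega|\le C/R$. Summation by parts and (3.5) give

$$\sum_k\lambda_k[\nabla_k(\omega u)]^2=-2\langle\omega^2u,\Delta u\rangle+\sum_k\lambda_k\langle(\nabla_k\omega)^2u,u^k\rangle\le CR+o(1).$$

Using this with $4R$ in place of $R$, we get

$$\sum_k\lambda_k[\nabla_ku]_{3R}^2\le CR+o(1). \tag{3.6}$$

Next, consider the product rule

$$\Delta(\omega u)=\omega\Delta u+\sum_k\lambda_k\nabla_k\omega\,\nabla_ku+u\Delta\omega.$$

All three terms are supported in $\{|s|\le3R\}$. Taylor's formula gives $|\Delta\omega|\le C|b|/R+C/R^2$, where $b:=\sum_k\lambda_k(1-2y_k)$.

Once $n\ge(6R+1)^2$, we have $(\sum_k(1-2y_k))^2\le n$ on each level set with $|s|\le3R$. By symmetry, $(1-2y_k)(1-2y_l)$ has nonpositive mean on such a level set for $k\ne l$. So the mean of $b^2$ there is at most $\sum_k\lambda_k^2\le\gamma$. Together with (3.4), (3.5) and (3.6), this yields

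$$[\Delta(\omega u)]\le CR^{-1/2}+o(1). \tag{3.7}$$

On the other hand, expanding in characters shows that

$$[\Delta v]^2=\frac14\sum_{k,l}\lambda_k\lambda_l[\nabla_k\nabla_lv]^2.$$

Let $k\ne l$. For $n\geq 6$, the vertices with $s=0$ and $y_k=y_l=0$ have total mass at least $1/5$. At each of them, (3.4) gives $\|\nabla_k\nabla_l(\omega u)\|\ge\sqrt2-8/10>1/2$. Hence $[\Delta(\omega u)]^2\ge(1-\gamma)/80$. This contradicts (3.7) if we take $R$ large and then $\gamma$ small. □

**3.3. Main result.**

**Theorem 3.3.** *There is an absolute constant $c>0$ such that every grid (1.1) satisfies*

$$cr\le\operatorname{ord}(\mathbb K)\le r.$$

*Proof.* The upper bound is the known one, obtained by interpolating $\sqrt p$.

Let $m^*:=\max_km_k$. A univariate polynomial of degree less than $m_k$ that agrees with $x_k-\min A_k$ on $A_k$ is equal to it, and so is not a sum of squares. Restricting to a line, we get $\operatorname{ord}(\mathbb K)\ge m^*/2$. We may therefore assume that $m^*/r$ is below any fixed positive constant.

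Take $\gamma$ from Proposition 3.2, and put $\alpha:=\gamma/4$ and $n_0:=\lceil2/\alpha\rceil$. For $j\ge0$, let class $j$ consist of the axes with $2^{-j-1}m^*<m_k\le2^{-j}m^*$, and let $n_j$ be its size.

Discard the classes with $n_j<n_0+j$. This does not increase the order, and it lowers $\sum_km_k$ by at most $(2n_0+2)m^*$. From now on $n$ counts the remaining axes, and $W$ is the sum of their $m_k$. Since $m^*/r$ is small, $W\ge r/2$ and $\lambda_k:=m_k/W\le\gamma$.

Apply Proposition 3.1 on each axis, with an absolute $\epsilon$ to be chosen. Call the new coordinates $y_k$ and the measures $\mu_k$. Put

$$p(y):=s(y)(s(y)-1)+\sum_ky_k(y_k-1). \tag{3.8}$$

On the grid $y_k\notin(0,1)$, so $y_k(y_k-1)\ge\operatorname{dist}(y_k,\{0,1\})$. Moreover,

$$s(s-1)\ge-\operatorname{dist}(s,\mathbb Z)\ge-\sum_k\operatorname{dist}(y_k,\{0,1\}).$$

Thus $p\ge0$ on the grid. Suppose that $p=\|f\|^2$ there, with $f$ a vector of polynomials of degree at most $D\le\gamma\delta W/2$.

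The measure $\nu_k:=\mathbf e_1-\mathbf e_0-\mu_k$ annihilates polynomials of degree less than $\delta m_k$. For $y\in\{0,1\}^n$,

$$\mathbf e_{y_k}=\mathbf e_0+y_k\mu_k+y_k\nu_k. \tag{3.9}$$

The tensor product of (3.9) over class $j$ has $3^{n_j}$ terms. Let $\rho_j(y)$ be the sum of the terms with at least $\alpha n_j$ factors $\mu_k$, and let $\pi_j(y)$ be the sum of the others. Define

$$u(y):=\int f\,d\Big(\bigotimes_j\pi_j(y)\Big).$$

Consider a nonzero term of $u$. Over its axes carrying $\mu_k$ we have $\sum m_k\le2\alpha W$. Over its axes carrying $\nu_k$ we have $\sum m_k\le D/\delta$, since some monomial of $f$ has exponent at least $\delta m_k$ on each of them. So every monomial of $u$ satisfies $\lambda(U)\le2\alpha+D/(\delta W)\le\gamma$.

It remains to compare $u$ with $f$. For a signed measure $\rho$ on the product of a set $V$ of axes, put

$$\|\rho\|_*:=\int\Big(1+2\sum_{k\in V}(1+|y'_k|)\Big)\,d|\rho|(y').$$

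This norm is submultiplicative under tensor products. If a grid point $y'$ agrees with $y\in\{0,1\}^n$ outside $V$, then

$$\|f(y')\|=\sqrt{p(y')}\le1+|s(y)|+2\sum_{k\in V}(1+|y'_k|). \tag{3.10}$$

The three measures on the right of (3.9) have total variation at most $1$, $\epsilon$ and $3$. Their first absolute moments are at most $C_0+1$. Since $\alpha n_j\ge2$, a suitable absolute $\epsilon$ gives

$$\|\rho_j(y)\|_*\le C^{n_j}\epsilon^{\alpha n_j-1}\le(C\epsilon^{\alpha/2})^{n_j}\le20^{-n_j}\le20^{-j-1}.$$

Each $\pi_j(y)$ is a point mass minus $\rho_j(y)$. Expanding the product and using (3.10), we obtain

$$\|u(y)-f(y)\|\le(1+|s(y)|)\Big(\prod_{j\ge0}(1+20^{-j-1})-1\Big)\le\frac{1+|s(y)|}{10}.$$

This contradicts Proposition 3.2. Hence $\operatorname{ord}(\mathbb K)>\gamma\delta r/4$. □

## 4. Representation with a quarter of the degree

Fix $n$ and $m$, and put $N:=(n+1)(n+2)$. Throughout this section, all axes have at most $m$ points and all weights are at most $m$.

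We say that a family $(B_1,\dots,B_n)$ has *cost* $(\kappa,E)$, where $\kappa,E\geq0$, if on every mixed grid over it, every nonnegative quadratic lies in $\Sigma_D$ with

$$D=\tfrac12w(J)+\kappa|I|+E.$$

We call the family *generic* if the following holds on every mixed grid over it: whenever a quadratic contains $x_k^2$, its zeros have at most $N$ distinct $k$th coordinates.

Suppose that a generic family has $M$ points on each axis. We show that replacing its points by tight pairs changes $\kappa$ only to about $\max(\kappa,M/2)$. Starting from $\kappa=M$, this can be done twice at almost no cost.

**4.1. The starting family.** The next lemma is a weighted form of the argument in [4, 12].

**Lemma 4.1.** *Every family with $M$ points on each axis has cost $(M,2m)$.*

*Proof.* Write $q(z,x)=\sum_b\mathbf 1_{x=b}^2\,q(z,b)$, where each indicator has degree at most $M|I|$. This reduces the claim to the case $I=\emptyset$.

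Let $V$ be the span of the characters of $\{0,1\}^J$ of degree at most $w(J)/2$. Choose a basis $(\varphi_i)$ of all functions on $\{0,1\}^J$, orthonormal for counting measure, whose members lie in $\sqrt q\,V$ or are orthogonal to it. Then $\sum_i\varphi_i^2=1$, so $q=\sum_i(\sqrt q\,\varphi_i)^2$.

Each $\sqrt q\,\varphi_i$ lies in $qV$ or in $V^\perp$. In the first case its degree is at most $w(J)/2+2m$. In the second case, multiplication by the parity character moves it into $V$ without changing its square. □

**4.2. Doubling the points.** Let $|B_k|=M\ge3$, and let $g_k$ be the monic polynomial of degree $M$ with roots $B_k$. Choose $B_k'\subset B_k$ containing neither extreme point. For small $\eta>0$ and $b\in B_k'$, let $b^\eta=b+\eta/g_k'(b)+O(\eta^2)$ be the root of $g_k-\eta$ near $b$. For the other $b\in B_k$ put $b^\eta:=b$. Define

$$A_k:=B_k\cup\{b^\eta:b\in B'_k\},\qquad\zeta_k:=g_k(x_k)/\eta.$$

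The polynomial $\zeta_k$ has degree $M$. It equals $0$ on $B_k$ and $1$ on the new points.

To treat all coefficients at once, we regard $\eta$ as the positive infinitesimal of the real closed field $\mathcal R$ of real Puiseux series. Let $\mathcal O\subset\mathcal R$ be the ring of elements bounded by a real number. For $a\in\mathcal O$, let $\bar a\in\mathbb R$ be its constant term, which we call its *limit*. Elements with limit $0$ are *infinitesimal*.

Let $\Omega$ be a mixed grid over $(A_k)$. Fix $H\subset I$ and, for $k\in H$, nonempty sets $Z_k\subset B_k$ with $|Z_k|\le N$. Let $\xi_k$ be the indicator of $\bar x_k\notin Z_k$, and put $\Xi:=\sum_{k\in H}\xi_k$. The *core* of $\Omega$ is the set where $\Xi=0$.

For $s\in Z_k$, the Chinese remainder theorem gives $e_{ks}\in\mathcal O[x_k]$, of degree less than $2N$, that equals $1$ at the points of $A_k$ with limit $s$ and $0$ at those with limit in $Z_k\setminus\{s\}$. For $s\in Z:=\prod_{k\in H}Z_k$, put $e_s:=\prod_{k\in H}e_{ks_k}$.

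The next two lemmas are proved in the Appendix.

**Lemma 4.2.** *If $f:\Omega\to\mathcal O$ has degree at most $2D$ and vanishes on the core, then $f+C\,\Xi\in\Sigma_{D+3m+N|H|}$ for some real $C>0$, which may depend on $f$.*

**Lemma 4.3.** *Let $y_k$ be the affine function of $x_k$ that sends $\min A_k$ to $0$ and $\max A_k$ to $1$. Then $y_k(1-y_k)\in\Sigma_M(A_k)$.*

**Proposition 4.4.** *Let $(B_k)$ be generic and have cost $(\kappa,E)$. For all sufficiently small real $\eta>0$, the family $(A_k)$ has cost $(\kappa',E')$, where*

$$\kappa':=\max(\kappa,M/2)+3N,\qquad E':=E+5m.$$

*Proof.* There are finitely many choices of $I$, $J$ and the weights. So the conclusion is a first-order statement about $\eta$. By the Tarski–Seidenberg principle [2], it suffices to prove it over $\mathcal R$ with $\eta$ infinitesimal.

Let $p$ be a quadratic over $\mathcal R$ that is nonnegative on a mixed grid $\Omega$ over $(A_k)$. We show that $p\in\Sigma_{D'}$, where $D':=w(J)/2+\kappa'|I|+E'$. We use induction on $|I|$ and, for fixed $\Omega$, on the number of points where $p\ne0$. We may assume that $p$ is nonzero and multilinear in $z$, and that its largest coefficient has absolute value $1$.

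*Step 1: the leading part.* Let $q\ne0$ be the coefficientwise limit of $p$. It is nonnegative, and not identically zero, on the corresponding mixed grid over $(B_k)$. Let $H$ be the set of $k\in I$ such that $x_k^2$ occurs in $q$. Put $L:=I\setminus H$, and define a function on $\Omega$ by

$$\hat q:=q(z_J,\bar x_H,x_L).$$

Let $\tilde q(z_J,z_L,x_H)$ be obtained from $q$ by setting $y_l=z_l$ for $l\in L$, with $y_l$ as in Lemma 4.3. It is a nonnegative real quadratic on $\{0,1\}^{J\cup L}\times\prod_{k\in H}B_k$. Give the new variables $z_l$ weight $M$. Since $q$ is affine in each $x_l$, $l\in L$,

$$\hat q=\mathbb E\,\tilde q(z_J,z_L,\bar x_H), \tag{4.1}$$

where $\mathbb E$ averages over independent $z_l\in\{0,1\}$ with means $y_l$.

The extreme points were not doubled, so each value of $y_l$ is $0$ or $1$, or has its limit in $(0,1)$. By (4.1), each value of $\hat q$ is therefore zero or has a positive limit. Also, $p-\hat q$ is infinitesimal. Put

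$$t:=\min_{\hat q\ne0}p/\hat q,\qquad p':=p-t\hat q.$$

Then $\bar t=1$, and $p'$ is nonnegative and infinitesimal. It vanishes wherever $p$ does, and at one more point at least.

By genericity, for each $k\in H$ we can choose a nonempty set $Z_k\subset B_k$ of size at most $N$ containing the $k$th coordinates of all zeros of $\tilde q$. These sets define the core.

*Step 2: approximating $\hat q$.* Let $D:=w(J)/2+M|L|/2+\kappa|H|+E$. Choose a real $\epsilon_0>0$ smaller than all positive values of $\tilde q$ on its grid. For $k\in H$,

$$\tilde q-\epsilon_0\xi_k=(1-\xi_k)^2\tilde q+\sum_{b\in B_k\setminus Z_k}\mathbf 1_{x_k=b}^2\,\big(\tilde q|_{x_k=b}-\epsilon_0\big).$$

By the assumption on $(B_k)$, the right side lies in $\Sigma_{D+m}$. Averaging over $k$, we find a real $\epsilon>0$ such that

$$\tilde q-\epsilon\,\Xi=\sum_if_i^2\qquad\text{on }\{0,1\}^{J\cup L}\times\prod_{k\in H}B_k.$$

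Here the $f_i$ are real polynomials, multilinear in $z$, of degree at most $D+m$. If $H=\emptyset$, this holds directly by the assumption.

Put $G_i:=\sum_{s\in Z}e_s\,f_i(z,s)$, and let $\bar G_i$ be its coefficientwise limit. The polynomial $f_i-\bar G_i$ vanishes when $x_H\in Z$. Successive division writes it as $\sum_{k\in H}h_{ik}$, where $h_{ik}$ is a multiple of $\prod_{s\in Z_k}(x_k-s)$ of degree at most $D+m+2N|H|$. Define

$$F_i:=G_i+\sum_{k\in H}\xi_kh_{ik}\qquad\text{on }\{0,1\}^{J\cup L}\times\prod_{k\in H}A_k.$$

Its degree is at most $D_1:=D+2m+2N|H|$. The difference $F_i-f_i(z,\bar x_H)$ is infinitesimal everywhere, and it is zero where $\Xi=0$.

Let $\sigma:=\mathbb E\sum_iF_i^2$, a function on $\Omega$. Writing $\partial_U$ for the mixed derivative in the variables $z_l$, $l\in U$, we have

$$\mathbb EF_i^2=\sum_{U\subset L}\big(\partial_UF_i|_{z_L=y_L}\big)^2\prod_{l\in U}y_l(1-y_l).$$

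The derivative has degree at most $D_1-M|U|$. So $\sigma\in\Sigma_{D_1}$ by Lemma 4.3. By (4.1),

$$\hat q-\epsilon\,\Xi-\sigma\ \text{ is infinitesimal and vanishes on the core.} \tag{4.2}$$

If $H=\emptyset$, then $\hat q=q=\sigma$, and $p'$ is a quadratic with smaller support than $p$. Induction then finishes the proof. So assume that $H\ne\emptyset$.

*Step 3: approximating $p'$.* For $s\in Z$ put

$$p_s(z_J,z_H,x_L):=p\big(z_J,(s_k+(s_k^\eta-s_k)z_k)_{k\in H},x_L\big)-t\,q(z_J,s,x_L).$$

This is a quadratic, and its values on $\{0,1\}^{J\cup H}\times\prod_{l\in L}A_l$ are values of $p'$. Give the variables $z_H$ weight $M$. Since $|L|<|I|$, induction writes $p_s$ as a sum of squares of functions of degree at most $w(J)/2+M|H|/2+\kappa'|L|+E'$.

Each $\zeta_k$ has degree $M$ and takes values in $\{0,1\}$, so we may substitute it for $z_k$. As $M/2+2N\le\kappa'$,

$$\sigma':=\sum_{s\in Z}e_s^2\,p_s(z_J,\zeta_H,x_L)\in\Sigma_{D'}.$$

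The function $\sigma'$ is infinitesimal and equals $p'$ on the core. Its defining formula shows that its degree is at most $4N|H|+2m\le2D_1$.

*Step 4: absorbing the error.* Let

$$f:=p-t\sigma-\sigma'-t\epsilon\,\Xi=t(\hat q-\epsilon\,\Xi-\sigma)+(p'-\sigma').$$

The first expression shows that $\deg f\le2D_1$. The second, with (4.2), shows that $f$ is infinitesimal and vanishes on the core.

Choose an infinitesimal $\theta>0$ with $|f|\le\theta$, and apply Lemma 4.2 to $f/\theta$. Since $C\theta<t\epsilon$ and $\Xi\in\Sigma_m$, we get $f+t\epsilon\,\Xi\in\Sigma_{D_1+3m+N|H|}$. Finally,

$$D_1+3m+N|H|=D+5m+3N|H|\le D'.$$

Hence $p=t\sigma+\sigma'+(f+t\epsilon\,\Xi)\in\Sigma_{D'}$. □

**4.3. The construction.**

**Theorem 4.5.** *For every $n\ge1$ and $m\ge4$ there is a grid $\mathbb K\subset\mathbb R^n$ with $m$ points on each axis such that*

$$\operatorname{ord}(\mathbb K)\le\frac{nm}4+12m+6(n+1)^3.$$

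*Proof.* Let $M:=\lceil(m+6)/4\rceil$, so that $M\ge3$ and $2M-2\le m\le4M-6$. Form $B_1,\dots,B_n$, each of size $M$, from $nM$ algebraically independent real numbers. Consider also the family obtained by doubling all their nonextreme points with a small rational $\eta$.

Both families are generic. To see this, fix $k$, and let $\mathbb F$ be the algebraic closure of the field generated by the points of the $B_l$, $l\ne k$. It contains all points on the other axes, in both families. The roots of $g_k$ are algebraically independent over $\mathbb F$. So are the roots of $g_k-\eta$, since they generate a field with the same algebraic closure.

A quadratic has at most $N/2$ coefficients. If it contains $x_k^2$, then the $k$th coordinates of its zeros are algebraic over the field that these coefficients generate over $\mathbb F$. They therefore include at most $N/2$ roots of $g_k$ and at most $N/2$ roots of $g_k-\eta$. This proves genericity.

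The first family has cost $(M,2m)$ by Lemma 4.1. By Proposition 4.4, the second has cost $(M+3N,7m)$ if $\eta$ is small. It has $2M-2$ points on each axis.

Now double $m-(2M-2)$ of its $2M-4$ nonextreme points on each axis, using a new small parameter. Proposition 4.4 gives a family with $m$ points on each axis and cost $(M+6N,12m)$. Take $J=\emptyset$, and note that $n(M+6N)\le nm/4+6(n+1)^3$. □

*Remark 4.6.* The constant $1/4$ is exact for these grids. More precisely, let $m\ge5$ and let $n\ge3$ be odd. If the second parameter $\eta$ is small enough, then $\operatorname{ord}(\mathbb K)\ge(n-1)m/4$.

Indeed, let $M':=2M-2\ge m/2$. On each axis, move a pair $b,b^\eta$ from the second doubling to $0,1$. Use (3.3) with the other $M'-1$ points of the second family as nodes. As $\eta\to0$, this measure has total variation $O(\eta)$ and bounded first absolute moment. It represents $f(1)-f(0)$ for $\deg f<M'$.

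Suppose that (3.8) has a certificate of degree less than $M'(n-1)/2$ for arbitrarily small $\eta$, and expand it by (3.9). Nonzero terms have at most $(n-3)/2$ factors $\nu_k$. Terms with two or more factors $\mu_k$ are $O(\eta)$, by (3.10). Thus $s(s-1)$ lies in the closed cone $\Sigma_{(n-1)/2}(\{0,1\}^n)$, which is false by [5, 9].

*Remark 4.7.* Theorem 4.5 does not extend to polynomials of degree $n$. On any grid, suppose that $p=\prod_k(x_k-\min A_k)$ equals $\sum_if_i^2$, with $\deg f_i\le D$ and $\deg_{x_k}f_i<m_k$. Each $f_i$ vanishes where $p$ does, and so is divisible by $p$. Hence $1/p$ has degree at most $2(D-n)$ on the subgrid where $p\ne0$. Its top mixed divided difference on that subgrid has order $r-n$ and is nonzero. Therefore $D\ge(r+n)/2$.

## 5. Conclusion

For quadratics, Lasserre's degree bound has the right order of magnitude on every grid. The constant depends on the points, and in high dimension it can be about half of its value on the Boolean cube. Theorems 3.3 and 4.5 give

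$$0<\inf_{\mathbb K}\frac{\operatorname{ord}(\mathbb K)}{r}\le\frac14,$$

where the infimum is over all grids in all dimensions. Whether it equals $1/4$ remains open.

## 6. Appendix

*Proof of Lemma 4.2.* By a *product* we mean a product of $\mathcal O$-valued univariate functions, one for each variable, whose degrees sum to at most $2D+m+2N|H|$. Call it *negligible* if, for some $k\in H$, its factor in $x_k$ vanishes where $\xi_k=0$. Write $\equiv$ for congruence modulo the $\mathcal O$-span of the negligible products. Two products are congruent if they differ only in the factor in $x_k$, and those two factors agree where $\xi_k=0$. We first show that $f\equiv0$.

The functions $x_k^i$ ($0\le i<M$) and $x_k^i\zeta_k$ ($0\le i<|B_k'|$) have degrees $0,1,\dots,|A_k|-1$. Their evaluation matrix on $A_k$ is block triangular, with Vandermonde blocks that are invertible over $\mathcal O$. Use these bases, together with $1,z_j$ on the Boolean axes. Then $f$ is an $\mathcal O$-combination of basis products of degree at most $2D$.

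Let $k\in H$. Where $\xi_k=0$, the function $x_k^i$ is an $\mathcal O$-combination of the $e_{ks}$, $s\in Z_k$, and of the $e_{ks}\cdot(x_k-s)$, $s\in Z_k\cap B_k'$. The coefficients are values and divided differences of $x_k^i$. On the same set, $x_k^i\zeta_k$ is an $\mathcal O$-combination of the $e_{ks}\zeta_k$, $s\in Z_k\cap B'_k$.

Replacing one factor at a time, we find that $f$ is congruent to an $\mathcal O$-combination of products

$$\Pi(T):=v\,e_s\prod_{k\in T}\zeta_k\prod_{k\in U\setminus T}(x_k-s_k),\qquad\deg v+M|T|\le2D. \tag{6.1}$$

Here $v$ is a basis product in the variables outside $H$, $s\in Z$, and $T\subset U\subset\{k\in H:s_k\in B_k'\}$.

Fix $(v,s,U)$. If $T$ obeys the bound in (6.1) and $k\in U\setminus T$, then $\Pi(T\cup\{k\})$ is still a product, and

$$\Pi(T)\equiv(s_k^\eta-s_k)\,\Pi(T\cup\{k\}). \tag{6.2}$$

So we can enlarge $T$ to the greatest size allowed by (6.1).

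Each $s_k^\eta-s_k$, $k\in U$, is $\eta$ times a unit of $\mathcal O$. If two sets $T,T'$ of this greatest size differ by one exchange, apply (6.2) to pass from each of them to $T\cup T'$. This shows that $\Pi(T)$ is congruent to a unit times $\Pi(T')$. Hence a single set $T$ suffices for each $(v,s,U)$.

On the core, the remaining products are nonzero multiples of the functions $v\,e_s\prod_{k\in U}\zeta_k$, which are linearly independent. Since $f$ and all negligible products vanish on the core, the remaining coefficients are zero. Thus $f\equiv0$.

It now suffices to treat one negligible product $u=\xi_ku$. Scale its factors by real constants so that they have absolute value at most $1$. Each factor has degree at most $m$, so we can split $u=u'u''$ with the degrees in each part summing to at most $D+m+N|H|$. Then

$$2(\xi_k\pm u)=\xi_k^2\big[(u'\pm u'')^2+(1-u'^2)+(1-u''^2)\big].$$

If $u'=u_1\cdots u_j$, then

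$$1-u'^2=\sum_i(1-u_i^2)\prod_{l<i}u_l^2.$$

Each $1-u_i^2$ is the square of a univariate function, which has degree at most $m$. The same applies to $u''$. Hence $\xi_k\pm u\in\Sigma_{D+3m+N|H|}$. Summing over the negligible products in $f$, whose coefficients are bounded by real numbers, proves the lemma. □

*Proof of Lemma 4.3.* Put $\ell:=y_k(1-y_k)$ and $\Gamma:=\prod_b(x_k-b)(x_k-b^\eta)$, where $b$ runs over the nonextreme points of $B_k$. The resultant of $\ell$ and $\Gamma$ is a unit of $\mathcal O$. So $\ell$ has an inverse $\psi\in\mathcal O[x_k]$ modulo $\Gamma$, of degree less than $2M-4$.

The limit $\bar\Gamma$ is a square of degree $2M-4$, and $\bar\psi$ is positive at its roots. Hence $\bar\psi+C\bar\Gamma>0$ on $\mathbb R$ for some real $C>0$. It follows that $\psi+C\Gamma>0$ on $\mathcal R$: take limits at bounded arguments, and use the leading term at the others.

Thus $\psi+C\Gamma$ is a sum of squares of polynomials of degree at most $M-2$. Finally, $\ell=\ell^2(\psi+C\Gamma)$ on $A_k$. □
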